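\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}

\title{Exchange Rates between $\Psi$-Littlestone Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every family $\Psi$ of yes/no questions about a label defines a $\Psi$-Littlestone dimension of multiclass hypothesis classes. For two arbitrary families, we ask for the best constant $R$ such that the first dimension is always at most $R$ times the second. We show that $\Lambda\le R\le\Lambda+\log_2\Lambda+3$, where $\Lambda$ is an explicit quantity defined by a single random label. Both ends of this range occur, up to an additive constant. We then find every rate among five standard families up to an additive constant. In particular, with $k$ labels, the worst-case ratio of the Littlestone dimension of one output bit to the multiclass Littlestone dimension is $\log_2k+\log_2\log_2k\pm O(1)$. This is the sharp form of a theorem of Bun, Gaboardi and Sivakumar.
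\end{abstract}

\tableofcontents

\section{Introduction}

A common way to handle a learning problem with many labels is to replace each label by the answers to yes/no questions about it. One may ask which of two given labels it is, whether it equals a given label, whether it exceeds a threshold, or what its $i^{th}$ bit is. Each choice produces a binary problem, and some of these problems are harder than others.

Bun, Gaboardi and Sivakumar~\cite{BGS} introduced a way to measure this in online and private learning. Adapting a definition of Ben-David et al.~\cite{BCHL}, they attached to every family $\Psi$ of questions the \emph{$\Psi$-Littlestone dimension} $\Psi_{LD}(H)$ of a class $H$. They compared three families on the labels $[k]=\{0,\dots,k\}$: pairs of labels ($\Psi^N$), bits ($\Psi^{bin}$), and all questions ($\Psi^B$). Their result,
\begin{equation}\label{eq:bgs}
\Psi^N_{LD}(H)\le\Psi^{bin}_{LD}(H)\le\Psi^B_{LD}(H)\le 6\ln(k+1)\cdot\Psi^N_{LD}(H),
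\end{equation}
is what lets them carry private sample complexity bounds from two labels to many.

Inequality~\eqref{eq:bgs} does not say which feature of a family causes the logarithmic loss, or which families avoid it. Call the best constant $R(\Psi,\Phi)$ in the inequality $\Psi_{LD}\le R\cdot\Phi_{LD}$ the \emph{exchange rate} between $\Psi$ and $\Phi$. It is a supremum over all classes on all domains. Our question is: \emph{Can the exchange rate be read off from the two families of questions alone?}

It can, up to a lower-order term. Draw one label from a distribution under which some question in $\Psi$ is a fair coin. Then ask questions from $\Phi$ about this label, trying to lose as little log-probability per question as possible. Let $\Lambda(\Psi,\Phi)$ be the loss per question for the worst distribution.

\begin{theorem}[Informal]\label{thm:informal}
For every label set and every two families, $\Lambda\le R\le\Lambda+\log\Lambda+3$.
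\end{theorem}

Here and below, $\log$ has base $2$. The lower bound is witnessed by random classes with independent labels. Thus a linear inequality between two of these dimensions that holds for such random classes holds for every class, with nearly the same constant.

\subsection{Multiclass vs.\ Binary Littlestone Dimension}

The most studied comparison is with $\Psi^N_{LD}$, which is the multiclass Littlestone dimension $MLD$ of Daniely et al.~\cite{DSBS}. Let $H|_i$ be the binary class formed by the $i^{th}$ output bits of $H$. Bun et al.\ showed that the worst-case ratio of its Littlestone dimension to $MLD(H)$ lies between $\frac1{10}\log(k+1)$ and $6\ln(k+1)$. With optimized constants, their arguments give $\log k-O(1)$ and $\log k+\log\log k+O(1)$. Hanneke et al.~\cite{HMRST} proved an $O(\log k)$ upper bound for the sequential graph dimension, which governs online uniform convergence. We show that in both cases the $\log\log k$ term is necessary.

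\begin{theorem}[Informal]\label{thm:informal2}
The worst-case ratio of the Littlestone dimension of $H|_i$ to $MLD(H)$ is $\log k+\log\log k\pm O(1)$. The same holds for the sequential graph dimension.
\end{theorem}

Other families behave very differently. For every $\Psi$, the dimension $\Psi_{LD}$ is at most \emph{five} times the sequential pseudo-dimension, which uses only threshold questions. So the sequential pseudo-dimension changes by at most a factor of five if the labels are permuted, even by a different permutation at each point. The batch analog is false. The constant functions on $\log(k+1)$ points have pseudo-dimension $1$, but they shatter all the points if the $i^{th}$ point asks for the $i^{th}$ bit.

A related line of work bounds the Littlestone dimension of a Boolean combination of $m$ binary classes~\cite{AL,ABMS,GGKM,GT}. These bounds lose a factor of order $\log m$ over the sum of the dimensions, which is necessary for the worst gate~\cite{GT}. When a gate $g$ is applied to $m$ values of one binary hypothesis, Theorem~\ref{thm:informal} gives the loss for \emph{each} gate: up to constants, it is the logarithm of the block sensitivity of $g$. To our knowledge, the rate between two general families has not been considered before.

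\subsection{Techniques}

The proof of~\eqref{eq:bgs} uses a Sauer-type bound on sequential covers~\cite{RST}. That bound counts labels, so it does not see the structure of a general family $\Phi$. We instead turn a $\Psi$-shattered tree directly into a $\Phi$-shattered tree. We keep a set of surviving leaves and move to the node under which they are densest, after a discount for height. At that node the survivors must be divided fairly evenly between the two children. The definition of $\Lambda$ then supplies questions from $\Phi$ that keep many survivors on every branch. Building a tree by repeated splitting is familiar from Mendelson and Vershynin~\cite{MV}, and passing to a densest restriction is familiar from work on sunflowers~\cite{ALWZ}.

The lower bound $R\ge\Lambda$ uses a random class, in the spirit of the lower bound of Eisenstat and Angluin~\cite{EA} for unions of VC classes. Theorem~\ref{thm:informal2} needs correlated labels. In our construction a label names a \emph{token}, which forecasts the next $\ell\approx\log k$ turns of a path in a tree. When the forecast fails, a new token takes over. Every mistake of an online learner exposes a new token. This reveals $\ell$ bits through the forecast and another $\log\ell$ bits through the time at which the token started. Yet the starting times enlarge the label set by only a constant factor, since just a $2^{-i}$ fraction of the forecasts made $i$ steps ago pass through the current node.

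Finally, Section~\ref{sec:other} treats gates, codes and Lipschitz maps, and Section~\ref{sec:private} records the consequence for private learning.

\section{Background}

Throughout, $\Y$ is an arbitrary label set, and a class is a nonempty set $H$ of functions from some domain $\X$ to $\Y$. For binary strings, $u\preceq v$ means that $u$ is a prefix of $v$. We identify the nodes of a binary tree with strings, so node $u$ has depth $|u|$.

\paragraph{Collapsing maps.}
A \emph{collapsing map} is a function $\phi:\Y\to\{0,1,*\}$. Its two \emph{sides} are $\phi^{-1}(0)$ and $\phi^{-1}(1)$. A \emph{family} is a set of collapsing maps, at least one of which has two nonempty sides.

\begin{definition}[$\Psi$-Littlestone dimension, \cite{BGS}]
Label each internal node $u$ of a complete binary tree of depth $n$ with a pair $(x_u,\psi_u)\in\X\times\Psi$. A function $f$ \emph{realizes} the leaf $b\in\{0,1\}^n$ if $\psi_u(f(x_u))=b_{|u|+1}$ for every proper prefix $u$ of $b$. The class $H$ \emph{$\Psi$-shatters} the tree if each leaf is realized by a member of $H$. The supremum of the depths of such trees is $\Psi_{LD}(H)$.
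\end{definition}

Exchanging the two sides of a map does not affect the dimension. Distinct leaves are realized by distinct functions, so $\Psi_{LD}(H)\le\log|H|$.

\paragraph{The standard families.}
Let $\Y=[k]$ with $k+1=2^m$, identified with $\{0,1\}^m$ by binary expansion.
\begin{itemize}
\item $\Psi^N$ consists of the maps whose sides are single labels. Its dimension is $MLD$~\cite{BGS}.
\item $\Psi^G$ consists of the indicators of single labels. Its dimension is the sequential graph dimension~\cite{HMRST}.
\item $\Psi^{bin}$ consists of the $m$ bits. The $i^{th}$ bit alone gives the Littlestone dimension $LDim(H|_i)$.
\item $\Psi^P$ consists of the thresholds $y\mapsto1[y\ge t]$. We call its dimension the sequential pseudo-dimension.
\item $\Psi^B$ consists of all collapsing maps. We use this notation for any label set.
\end{itemize}

\begin{definition}[Exchange rate]
$R(\Psi,\Phi)$ is the infimum of all $c>0$ such that $\Psi_{LD}(H)\le c\cdot\Phi_{LD}(H)$ for every domain $\X$ and every class $H\subseteq\Y^\X$. It is $\infty$ if there is no such $c$.
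\end{definition}

\section{Main Results}

\subsection{A Formula for the Exchange Rate}

All distributions on $\Y$ in this paper have finite support.

\begin{definition}[Splitting cost]
A \emph{$\Phi$-splitter} is a finite binary tree with at least one internal node, in which every internal node has two children and is labeled by a map from $\Phi$. The \emph{cell} $\Y_a$ of a leaf $a$ is the set of labels that give the answers on the path to $a$. The \emph{splitting cost} of a distribution $P$ is
\[
\lambda_\Phi(P)=\inf_{\Phi\text{-splitters}}\ \max_{\text{leaves }a}\ \frac1{|a|}\log\frac1{P(\Y_a)},
\]
where $\log(1/0)=\infty$. We call the inner maximum the cost of the splitter.
\end{definition}

The cells of a splitter are disjoint. They need not cover $\Y$, since a map may answer $*$.

\begin{definition}[Local rate]
Let $0<\eta\le1/2$. A distribution $P$ is \emph{$\eta$-balanced} for $\psi$ if it is supported on the two sides of $\psi$ and gives each of them mass at least $\eta$. Let
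\[
\Lambda_\eta(\Psi,\Phi)=\sup\{\lambda_\Phi(P): P\text{ is $\eta$-balanced for some }\psi\in\Psi\}.
\]
The \emph{local rate} is $\Lambda(\Psi,\Phi)=\Lambda_{1/2}(\Psi,\Phi)$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $\Psi$ and $\Phi$ be families on any label set, and let $\Lambda=\Lambda(\Psi,\Phi)\in[1,\infty]$. Then
\[
\Lambda\le R(\Psi,\Phi)\le\Lambda+\log\Lambda+3.
\]
In particular, $R(\Psi,\Phi)$ is finite if and only if $\Lambda$ is.
\end{theorem}

The proof is in Section~\ref{sec:proof}.

\subsection{Rates between the Standard Families}

\begin{theorem}\label{thm:table}
Let $k+1=2^m$ with $m\ge2$. Up to an additive absolute constant, $R(\Psi,\Phi)$ is given by the following table.
\[
\begin{array}{l|cccc}
 &\Phi=\Psi^N&\Phi=\Psi^G&\Phi=\Psi^{bin}&\Phi=\Psi^P\\\hline
\Psi=\Psi^G&m+\log m&1&\log m+\log\log m&1\\
\Psi=\Psi^{bin}&m+\log m&m&1&1\\
\Psi=\Psi^P&m+\log m&m&\log m+\log\log m&1\\
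\Psi=\Psi^B&m+\log m&m&\log m+\log\log m&1
\end{array}
\]
Moreover, $R(\Psi^B,\Psi^P)\le5$, and the supremum of $LDim(H|_1)/MLD(H)$ over classes with $0<MLD(H)<\infty$ is $m+\log m\pm O(1)$.
\end{theorem}

The omitted row ($\Psi=\Psi^N$) and column ($\Phi=\Psi^B$) consist of ones. Indeed, each standard family separates every pair of labels and is contained in $\Psi^B$. We prove Theorem~\ref{thm:table} in Section~\ref{sec:tight}. The proof also shows that neither side of Theorem~\ref{thm:main} can be improved by more than an additive constant.

\begin{corollary}\label{cor:ends}
As $m\to\infty$, the pair $(\Psi^B,\Psi^G)$ has $R=\Lambda+o(1)$, and the pair $(\Psi^B,\Psi^N)$ has $R\ge\Lambda+\log\Lambda-O(1)$. In both cases $\Lambda\to\infty$.
\end{corollary}

\section{Properties of the Splitting Cost}

\begin{lemma}\label{lem:basic}
Let $P$ be a distribution and let $\Psi,\Phi$ be families.
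\begin{enumerate}
\item[(a)] $\lambda_\Phi(P)\ge1$, and if it is finite then some splitter attains it.
\item[(b)] If both sides of some $\phi\in\Phi$ have mass at least $p$, then $\lambda_\Phi(P)\le\log(1/p)$.
\item[(c)] If every $\phi\in\Phi$ has a side that has mass at most $p$ and contains at most one label from the support of $P$, then $\lambda_\Phi(P)\ge\log(1/p)$.
\item[(d)] $\Lambda_\eta(\Psi,\Phi)\le\Lambda(\Psi,\Phi)+\log\frac1{2\eta}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) In any splitter, $\sum_aP(\Y_a)\le1=\sum_a2^{-|a|}$, so some leaf has $P(\Y_a)\le2^{-|a|}$. A splitter of finite cost has no more leaves than $P$ has labels in its support. Hence only finitely many finite costs occur.

(b) Use the splitter that asks $\phi$ and stops.

(c) In a splitter of finite cost, every cell meets the support. So the child of the root on the given side is a leaf. It has depth $1$ and mass at most $p$.

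(d) Let $P$ be $\eta$-balanced for $\psi$, and let $P'$ be the average of its conditional distributions on the two sides. Then $P'$ is $1/2$-balanced and $P\ge2\eta P'$ pointwise. Every leaf has depth at least $1$, so the cost of a splitter under $P$ exceeds its cost under $P'$ by at most $\log\frac1{2\eta}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\subsection{Upper Bound for the Exchange Rate}

\begin{lemma}\label{lem:upper}
For every $0<\eta<1/2$,
\[
R(\Psi,\Phi)\le\frac{\Lambda_\eta(\Psi,\Phi)}{1+\log(1-\eta)}.
\]
\end{lemma}

\begin{proof}
Write $L=\Lambda_\eta(\Psi,\Phi)$, which we may assume is finite, and let $\theta=-\log(1-\eta)\in(0,1)$. Suppose that $H$ $\Psi$-shatters a tree of depth $n$ with node labels $(x_u,\psi_u)$. For each leaf $b$, fix a function $f_b\in H$ that realizes it.

For a nonempty set $V$ of leaves, let $H_V=\{f_b:b\in V\}$ and $V_u=\{b\in V:u\preceq b\}$. Define
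\[
w(V)=\max_{u:\,V_u\ne\emptyset}\big(\log|V_u|-\theta(n-|u|)\big),
\]
where $u$ ranges over nodes, including leaves.

\begin{claim}
$\Phi_{LD}(H_V)\ge w(V)/L$ for every nonempty $V$.
\end{claim}

\begin{proof}
We use induction on $|V|$. There is nothing to prove if $w(V)\le0$, which covers $|V|=1$. Otherwise, let $u$ attain the maximum. A leaf has value $0$, so $u$ is internal. Comparing $u$ with its children gives
\[
|V_{u0}|,\ |V_{u1}|\le2^{-\theta}|V_u|=(1-\eta)|V_u|.
\]
So each child holds at least an $\eta$ fraction of $V_u$.

Let $P$ be the distribution of $f_b(x_u)$ for a uniform $b\in V_u$. Since $\psi_u(f_b(x_u))=b_{|u|+1}$ for all such $b$, the distribution $P$ is $\eta$-balanced for $\psi_u$. By Lemma~\ref{lem:basic}(a), there is a $\Phi$-splitter with $P(\Y_a)\ge2^{-L|a|}$ at each of its leaves $a$. Let
\[
V^a=\{b\in V_u:f_b(x_u)\in\Y_a\}.
\]
These sets are nonempty and disjoint, and there are at least two of them, so each is smaller than $V$. Using the same node $u$ in the definition of $w$, we get
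\[
w(V^a)\ge\log\big(P(\Y_a)\,|V_u|\big)-\theta(n-|u|)\ge w(V)-L|a|.
\]
By induction, $H_{V^a}$ $\Phi$-shatters a tree $T_a$ of depth at least $w(V)/L-|a|$.

Now attach the point $x_u$ to every internal node of the splitter, and replace each leaf $a$ by $T_a$. Every root-to-leaf path of the resulting tree is realized by a member of $H_V$ and has length at least $w(V)/L$. Cutting the tree at the depth of its shallowest leaf gives a complete tree that $H_V$ $\Phi$-shatters.
\end{proof}

For the set $V$ of all leaves, the root shows that $w(V)\ge(1-\theta)n$. Hence $n\le\frac{L}{1-\theta}\Phi_{LD}(H)$.
\end{proof}

\subsection{Lower Bound for the Exchange Rate}

We start with a sampling fact that we will use again in Section~\ref{sec:tight}.

\begin{lemma}\label{lem:sample}
Let $n\ge3$ and $N=n2^n$. In a finite probability space, fix $2^n$ \emph{target} events of probability $2^{-n}$ each, and $M\ge1$ \emph{rare} events of probability at most $1/N$ each. There is a list of $N$ outcomes of positive probability such that every target event contains at least one entry and every rare event contains at most $\log M+2$ entries.
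\end{lemma}

\begin{proof}
Draw the entries independently. The probability of missing some target event is at most $2^ne^{-n}<1/2$. Let $t=\lceil\log M\rceil+2$. The probability that some rare event contains at least $t$ entries is at most $M\binom NtN^{-t}\le M/t!\le M2^{1-t}\le1/2$.
\end{proof}

\begin{lemma}\label{lem:lower}
If $P$ is $1/2$-balanced for some $\psi\in\Psi$, then $R(\Psi,\Phi)\ge\lambda_\Phi(P)$.
\end{lemma}

\begin{proof}
Let $S$ be the support of $P$, and fix a finite $\lambda$ with $1\le\lambda\le\lambda_\Phi(P)$. We first show how to answer questions about a single label so that the remaining mass after $j$ answers is at most $2^{-\lambda j}$.

For $A\subseteq S$ and an integer $j\ge0$, call $(A,j)$ \emph{safe} if every $\Phi$-splitter, and also the one-leaf tree with cell $\Y$, has a leaf $a$ with
\[
P(A\cap\Y_a)\le2^{-\lambda(j+|a|)}.
\]
The pair $(S,0)$ is safe by the choice of $\lambda$. The one-leaf tree shows that a safe pair has $P(A)\le2^{-\lambda j}$. Finally, if $(A,j)$ is safe and $\phi\in\Phi$, then $(A\cap\phi^{-1}(c),j+1)$ is safe for some $c\in\{0,1\}$. Otherwise, joining the two violating trees under a root labeled $\phi$ would give a splitter that violates the safety of $(A,j)$.

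Now take the domain $\{1,\dots,n\}$ and the distribution $P^n$ on functions. Let $N=n2^n$ and $D=\lceil(\log N)/\lambda\rceil$. A \emph{box} is a set of functions defined by $D$ constraints of the form $f(x)\in A$ with $A\subseteq S$. There are at most $(n2^{|S|})^D$ boxes. Apply Lemma~\ref{lem:sample}, taking the $2^n$ values of $\psi\circ f$ as targets and the boxes of probability at most $1/N$ as rare events. We obtain a class $H$ with $\Psi_{LD}(H)\ge n$ that has $O(n\log n)$ members in each rare box. The hidden constants depend only on $P$.

Suppose that $H$ $\Phi$-shatters a tree of depth $D+r$ with $r\ge0$. We walk down the tree, keeping a safe pair $(A_x,j_x)$ for each point $x$, initially $(S,0)$. At a node labeled $(x,\phi)$, we follow an edge $c$ for which $(A_x\cap\phi^{-1}(c),j_x+1)$ is safe, and we update the pair at $x$. After $D$ steps, the functions consistent with the walk form a box of probability
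\[
\prod_xP(A_x)\le2^{-\lambda\sum_xj_x}=2^{-\lambda D}\le1/N.
\]
This box contains at least $2^r$ members of $H$, so $r=O(\log n)$. Therefore $\Phi_{LD}(H)\le n/\lambda+O(\log n)$. Letting $n\to\infty$ gives $R(\Psi,\Phi)\ge\lambda$, and $\lambda$ was arbitrary.
\end{proof}

\subsection{Combining the Two Bounds}

Lemma~\ref{lem:lower} gives $R\ge\Lambda$. For the upper bound, assume that $\Lambda<\infty$ and take $\eta=1/(4\Lambda)\le1/4$. Lemma~\ref{lem:basic}(d) gives $\Lambda_\eta\le\Lambda+\log(2\Lambda)$. By convexity,
\[
\theta:=-\log(1-\eta)\le\frac{\log(4/3)}\Lambda\le\frac{0.42}\Lambda,
\qquad\text{so}\qquad
\frac1{1-\theta}\le1+\frac\theta{0.58}\le1+\frac3{4\Lambda}.
\]
Lemma~\ref{lem:upper} and the inequality $\log(2\Lambda)\le3\Lambda/2$ now give
\[
R\le\big(\Lambda+\log(2\Lambda)\big)\Big(1+\frac3{4\Lambda}\Big)\le\Lambda+\log\Lambda+1+\frac34+\frac98<\Lambda+\log\Lambda+3.
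\]
This completes the proof of Theorem~\ref{thm:main}.

\section{Tightness of Theorem~\ref{thm:main}}\label{sec:tight}

\subsection{Classes that Attain the Second-Order Term}

Let $\psi_0(y)=1[y\ne0]$, where $0$ denotes either the number or the all-zero string.

\begin{theorem}\label{thm:tokens}
For all sufficiently large $K$, each of the following rates is at least $\log K+\log\log K-6$:
\begin{enumerate}
\item[(a)] $R(\{\psi_0\},\Psi^N)$ on the label set $\{0,\dots,K\}$;
\item[(b)] $R(\{\psi_0\},\Psi^{bin})$ on the label set $\{0,1\}^K$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\ell=\lfloor\log K\rfloor-1$ and $\kappa=\ell2^\ell/8$. For large $K$ we have $\kappa\ge(K\log K)/64$, so it suffices to show that both rates are at least $\log\kappa$. Fix $K$ and let $n$ be large. The domain $\X$ is the set of binary strings of length less than $n$.

\paragraph{Tokens.}
For $w\in\{0,1\}^\ell$, let $I(w)=\{r\in\{2,\dots,\ell\}:w_r=1\}$. Call $w$ \emph{sparse} if $|I(w)|<\ell/4$. The binary entropy of $1/4$ is less than $0.82$, so there are at most $2^{0.82\ell+1}$ sparse strings.

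A \emph{token} is a triple $(u,z,j)$ with a \emph{start} $u\in\X$ and a \emph{forecast} $z\in\{0,1\}^\ell$, where either $j=0$, or $z$ is sparse and $j\in\{1,\dots,\ell\}$. The \emph{window} of a point $v\in\X$ is the set of tokens whose forecast passes through $v$ and continues with a $1$:
\[
W_v=\{(u,z,j):u\preceq v\text{ and }v1\preceq uz\}.
\]
For such a token, $i=|v|-|u|$ lies in $\{0,\dots,\ell-1\}$. Given $i$, the start and the first $i+1$ bits of the forecast are determined. So for large $K$,
\[
|W_v|\le\sum_{i=0}^{\ell-1}2^{\ell-i-1}+\ell^2\,2^{0.82\ell+1}\le2^{\ell+1}\le K.
\]

\paragraph{A random set of tokens.}
Draw $b$ uniformly from $\{0,1\}^{n+\ell}$. Start with $E=\emptyset$ and $t=0$. While $t<n$, let $u=b_1\cdots b_t$ and $w=b_{t+1}\cdots b_{t+\ell}$, and do the following.
\begin{enumerate}
\item If $w$ is sparse, set $z=w$ and choose $j$ uniformly from $\{1,\dots,\ell\}$.
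\item If $w$ is not sparse, set $j=0$ and choose $r$ uniformly from $I(w)$. Let $z$ be $w_1\cdots w_{r-1}0$ followed by $\ell-r$ fresh uniform bits.
\item Add $(u,z,j)$ to $E$, and increase $t$ by the length $a$ of the longest common prefix of $z$ and $w$.
\end{enumerate}
Here $a=\ell$ in the first case and $a=r-1\ge1$ in the second, so the process terminates.

\begin{claim}\label{claim:path}
Let $s<n$ and $v=b_1\cdots b_s$. Then $E\cap W_v\ne\emptyset$ if and only if $b_{s+1}=1$.
\end{claim}

\begin{proof}
Some iteration has $t\le s<t+a$. For its token, $uz$ agrees with $b$ through position $s+1$. If $b_{s+1}=1$, this token lies in $W_v$.

Conversely, suppose that $b_{s+1}=0$ and $(u,z,j)\in E\cap W_v$. Then $uz$ first differs from $b$ at position $s+1$, where $uz$ has a $1$. But for every token in $E$, the string $uz$ either is a prefix of $b$ or has a $0$ at its first difference from $b$.
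\end{proof}

\begin{claim}\label{claim:spread}
Every fixed set $F$ of $J\ge1$ tokens satisfies $\Pr[F\subseteq E]\le\kappa^{-(J-1)}$.
\end{claim}

\begin{proof}
The probability is zero unless the starts of the tokens in $F$ are distinct and form a chain. So write the tokens as $(u_i,z_i,j_i)$ with $u_1\prec\dots\prec u_J$.

Condition on $b$. The conditional probability is zero unless $u_J\preceq b$, so assume this. Let $a_i$ be the length of the longest common prefix of $z_i$ and the $\ell$ bits of $b$ that follow $u_i$. Given any history in which the process arrives at $u_i$, it adds the $i^{th}$ token with probability at most $2^{a_i}/\kappa$. Indeed, in the sparse case this requires $a_i=\ell$ and has probability at most $1/\ell$. In the other case it requires $r=a_i+1$ and has probability at most
\[
\frac4\ell\cdot2^{-(\ell-a_i-1)}=\frac{2^{a_i}}\kappa.
\]
After adding this token the process advances by $a_i$. So $F\subseteq E$ is impossible unless $|u_{i+1}|\ge|u_i|+a_i$ for all $i<J$, in which case $\sum_{i<J}a_i\le|u_J|$. Multiplying the bounds for the first $J-1$ tokens gives
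\[
\Pr[F\subseteq E\mid b]\le1[u_J\preceq b]\cdot2^{|u_J|}\,\kappa^{-(J-1)}.
\]
Since $\Pr[u_J\preceq b]=2^{-|u_J|}$, averaging over $b$ proves the claim.
\end{proof}

\paragraph{The classes.}
Let $N=n2^n$ and $J=1+\lceil\log N/\log\kappa\rceil$. There are $2^{O(n)}$ tokens, and hence $2^{O(n^2)}$ sets of $J$ tokens. Apply Lemma~\ref{lem:sample} to the pair $(b,E)$. The targets are the values of $b_1\cdots b_n$. The rare events are the events $F\subseteq E$ with $|F|=J$, which have probability at most $1/N$ by Claim~\ref{claim:spread}. We obtain a list $\mathcal E$ of token sets in which any $J$ tokens lie together in only $O(n^2)$ sets.

Number the tokens of each window from $1$ to $|W_v|$. For $E\in\mathcal E$, define $f_E$ as follows. In case (a), $f_E(v)$ is the smallest number of a token in $E\cap W_v$, or $0$ if there is none. In case (b), $f_E(v)$ is the indicator vector of $E\cap W_v$, padded with zeros to length $K$. Let $H=\{f_E:E\in\mathcal E\}$. In both cases $\psi_0(f_E(v))=1$ exactly when $E$ meets $W_v$. So by Claim~\ref{claim:path}, $H$ shatters the tree of depth $n$ whose node $v$ is labeled $(v,\psi_0)$.

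It remains to bound the other dimension. Consider a tree of depth $J+r$, with $r\ge0$, that is $\Psi^N$-shattered in case (a) or $\Psi^{bin}$-shattered in case (b). We walk down the tree and maintain a set $F$ of tokens, initially empty, such that $F\subseteq E$ whenever $E\in\mathcal E$ and $f_E$ is consistent with the walk. We show that every step adds a new token to $F$.

In case (a), the current node offers two distinct labels at a point $v$. Define $f_F(v)$ by the same rule as $f_E(v)$, and follow a label $y\ne f_F(v)$. Some $E\supseteq F$ has $f_E(v)=y$. We cannot have $y=0$, since then $f_F(v)=0$ too. Nor can token number $y$ of $W_v$ lie in $F$, since then $f_F(v)=y$. Every set that remains consistent contains this token, so we add it to $F$.

In case (b), follow the edge labeled $1$. This edge is realized, so the queried coordinate corresponds to a token. The edge labeled $0$ is also realized, so this token is not in $F$. We add it to $F$.

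After $J$ steps, only $O(n^2)$ functions remain consistent, so $r=O(\log n)$. The dimension is therefore at most $n/\log\kappa+O(\log n)$. Letting $n\to\infty$ proves the theorem.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:table} and Corollary~\ref{cor:ends}}

The entries with $\Psi=\Phi$ are trivial. For the rest, it suffices to prove the upper bounds for $\Psi=\Psi^B$, and the lower bounds for large $m$. Note that an $\eta$-balanced distribution gives no label mass more than $1-\eta$.

\paragraph{The column $\Psi^N$.}
If $P$ is $1/2$-balanced, each side contains a label of mass at least $1/(2k)$. Lemma~\ref{lem:basic}(b) gives $\Lambda(\Psi^B,\Psi^N)\le m+1$, so $R\le m+\log m+O(1)$.

For the lower bound, take $K=2^{m-1}$ in Theorem~\ref{thm:tokens}(a). Keep the label $0$, and rename $1,\dots,K$ as the labels whose leading bit is $1$. This does not change $MLD$. On the labels in use, $\psi_0$ is the leading bit, a threshold, and the complement of the indicator of $0$. So every entry of the column is at least $m+\log m-O(1)$, and so is the supremum of $LDim(H|_1)/MLD(H)$. Together with Theorem~\ref{thm:main}, this also proves Corollary~\ref{cor:ends} for the pair $(\Psi^B,\Psi^N)$.

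\paragraph{The column $\Psi^G$.}
Take $\eta=2^{-m}$. The heaviest label of an $\eta$-balanced distribution has mass in $[\eta,1-\eta]$, so $\Lambda_\eta(\Psi^B,\Psi^G)\le m$. Lemma~\ref{lem:upper} gives
\[
R(\Psi^B,\Psi^G)\le\frac m{1+\log(1-2^{-m})}=m+O(m2^{-m}).
\]
The uniform distribution is $1/2$-balanced for the leading bit, which belongs to $\Psi^{bin}$, $\Psi^P$ and $\Psi^B$. Its splitting cost is at least $m$ by Lemma~\ref{lem:basic}(c). So $R\ge\Lambda\ge m$ for these three families. This also proves the rest of Corollary~\ref{cor:ends}.

\paragraph{The column $\Psi^{bin}$.}
Let $y$ be drawn from a $1/2$-balanced distribution, and let $z$ be a coordinatewise majority string for it. Since $\Pr[y\ne z]\ge1/2$, some $i$ has $\Pr[y_i\ne z_i]\ge1/(2m)$, while $\Pr[y_i=z_i]\ge1/2$. So $\Lambda(\Psi^B,\Psi^{bin})\le\log(2m)$, and $R\le\log m+\log\log m+O(1)$. The lower bounds are Theorem~\ref{thm:tokens}(b) with $K=m$, since $\psi_0$ is both a threshold and the complement of the indicator of $0$.

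\paragraph{The column $\Psi^P$.}
Let $y$ be drawn from a $1/8$-balanced distribution, and let the label $z$ be a median. One of the events $y<z$ and $y>z$ has probability at least $1/16$, and its complement has probability at least $1/2$. So $\Lambda_{1/8}(\Psi^B,\Psi^P)\le4$. Lemma~\ref{lem:upper} gives $R(\Psi^B,\Psi^P)\le4/\log(7/4)<5$. \qed

\section{Gates, Codes and Lipschitz Maps}\label{sec:other}

Theorem~\ref{thm:main} reduces each of the following comparisons to a calculation about one random label.

\paragraph{Gates.}
Let $g:\{0,1\}^m\to\{0,1\}$ be nonconstant. Its \emph{block sensitivity} $bs(g)$ is the largest number of disjoint sets of coordinates such that, at one common input, flipping any one of the sets changes $g$. For a binary class $C$ on $\X$, let $g[C]$ consist of the functions $(x_1,\dots,x_m)\mapsto g(c(x_1),\dots,c(x_m))$ with $c\in C$.

\begin{corollary}
The best constant in the inequality $LDim(g[C])\le R\cdot LDim(C)$, over all binary classes $C$, is $\Theta(\log(2\,bs(g)))$. The hidden constants are absolute.
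\end{corollary}

\begin{proof}
The best constant equals $R(\{g\},\Psi^{bin})$. In one direction, view $C$ as a $\{0,1\}^m$-valued class on $\X^m$, whose $\Psi^{bin}$-Littlestone dimension is $LDim(C)$. In the other, view a $\{0,1\}^m$-valued class as a binary class on $\X\times\{1,\dots,m\}$, and apply $g$ to the tuples $((x,1),\dots,(x,m))$.

Let $s=bs(g)$. Put mass $1/2$ on an input with $s$ disjoint sensitive sets, and mass $1/(2s)$ on each of the $s$ flipped inputs. Lemma~\ref{lem:basic}(c) gives $\Lambda\ge\log(2s)$.

Conversely, let $y$ be drawn from a distribution that is $1/2$-balanced for $g$, with coordinatewise majority $z$. By Nisan~\cite{Nis}, there is a set of at most $s^2$ coordinates such that every input agreeing with $z$ on them has value $g(z)$. With probability at least $1/2$, the label $y$ differs from $z$ on this set. So one coordinate has both sides of mass at least $1/(2s^2)$, and $\Lambda\le\log(2s^2)$. Now apply Theorem~\ref{thm:main}.
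\end{proof}

\paragraph{Codes.}
The bits of an error-correcting code are, up to a constant, as hard as arbitrary questions.

\begin{corollary}
Encode the labels by binary strings of a common length, any two of which differ in at least a $\rho$ fraction of the positions, where $0<\rho\le1$. If $\Phi$ is the family of bits of this encoding, then $R(\Psi^B,\Phi)=O(\log(2/\rho))$.
\end{corollary}

\begin{proof}
Two independent draws from a $1/2$-balanced distribution differ with probability at least $1/2$. So some bit separates them with probability at least $\rho/2$. If this bit has mean $p$, then $2p(1-p)\ge\rho/2$, so both of its sides have mass at least $\rho/4$. Hence $\Lambda\le\log(4/\rho)$.
\end{proof}

\paragraph{Lipschitz maps.}
On $\Y=\mathbb R^m$, consider the maps with sides $\{y:y_i\le t\}$ and $\{y:y_i\ge t+\gamma\}$, over all $i$ and $t$. Write $\mathrm{sfat}_\gamma$ for their dimension. For $m=1$ this is the sequential fat-shattering dimension~\cite{RST}. The factor in the next inequality depends neither on the scale nor on the range of the functions.

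\begin{corollary}
Let $H$ be an $\mathbb R^m$-valued class. For each point $x$, let $g_x:\mathbb R^m\to\mathbb R$ be $1$-Lipschitz for the $\ell_\infty$ norm, and let $H'=\{x\mapsto g_x(f(x)):f\in H\}$. For every $\gamma>0$,
\[
\mathrm{sfat}_{2\gamma}(H')\le\big(\log(4m)+\log\log(4m)+3\big)\cdot\mathrm{sfat}_\gamma(H).
\]
\end{corollary}

\begin{proof}
The left side is at most $\Psi_{LD}(H)$, where $\Psi$ consists of the maps whose sides are at $\ell_\infty$ distance at least $2\gamma$. Let $y$ be drawn from a distribution that is $1/2$-balanced for such a map, with coordinatewise median $z$. The open ball of radius $\gamma$ around $z$ misses one of the two sides. So one of the $2m$ events $y_i\ge z_i+\gamma$ and $y_i\le z_i-\gamma$ has probability at least $1/(4m)$. The opposite event, $y_i\le z_i$ or $y_i\ge z_i$ respectively, has probability at least $1/2$. Hence $\Lambda\le\log(4m)$, and Theorem~\ref{thm:main} applies.
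\end{proof}

\section{Private Learning}\label{sec:private}

We return to the setting in which these dimensions were introduced. An algorithm $A$ is \emph{$(\epsilon,\delta)$-differentially private} if $\Pr[A(X)\in O]\le e^\epsilon\Pr[A(X')\in O]+\delta$ for every event $O$ and all samples $X,X'$ that differ in one example. It is an \emph{$(\alpha,\beta)$-accurate PAC learner} for $H$ if, given independent examples from any distribution labeled by any $f\in H$, it outputs a function of error at most $\alpha$ with probability at least $1-\beta$. The output need not lie in $H$. For $\alpha,\beta,\epsilon,\delta\in(0,1)$, let
\[
n(d)=\frac{d\log\frac{2d}{\alpha\epsilon\delta}+\log\frac1\beta}{\alpha\epsilon}.
\]

\begin{theorem}[Theorem 1, \cite{MY}]\label{thm:my}
Every binary class of Littlestone dimension at most $d$, where $d\ge1$, has an $(\epsilon,\delta)$-differentially private, $(\alpha,\beta)$-accurate PAC learner that uses $O(n(d))$ examples.
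\end{theorem}

We combine this with the standard reduction by error-correcting output codes~\cite{DB,GS}. Theorem~\ref{thm:main} then expresses the sample complexity in terms of any family.

\begin{corollary}
Let $\Y$ be finite, let $\Lambda=\Lambda(\Psi^B,\Phi)<\infty$, and let $\Phi_{LD}(H)\le d$ with $d\ge1$. Then $H$ has an $(\epsilon,\delta)$-differentially private, $(\alpha,\beta)$-accurate PAC learner that uses $O(n(\Lambda d))$ examples.
\end{corollary}

\begin{proof}
Consider the binary functions $(x,S)\mapsto1[f(x)\in S]$, where $f\in H$ and $S\subseteq\Y$. Their Littlestone dimension is at most $\Psi^B_{LD}(H)$, which is $O(\Lambda d)$ by Theorem~\ref{thm:main}. Replace each example $(x,y)$ by $((x,S),1[y\in S])$ for an independent uniform $S$. Run the learner of Theorem~\ref{thm:my} with error $\alpha/4$, and call its output $g$. Let $\Delta_x(y)=\Pr_S[g(x,S)\ne1[y\in S]]$, and output a function $h$ such that $h(x)$ minimizes $\Delta_x$.

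For each choice of the sets $S$, neighboring samples remain neighboring, so the algorithm is private. A uniform $S$ separates two distinct labels with probability $1/2$. So whenever $h(x)\ne f(x)$,
\[
1/2\le\Delta_x(h(x))+\Delta_x(f(x))\le2\Delta_x(f(x)).
\]
The error of $h$ is therefore at most four times the error of $g$.
\end{proof}

For fixed accuracy and privacy parameters, this gives $\tilde O(d)$ examples when $d$ is the sequential pseudo-dimension, $\tilde O(d\log\log k)$ when $d=\Psi^{bin}_{LD}(H)$, and $\tilde O(d\log k)$ when $d=MLD(H)$. In the last case, the bit-by-bit reduction of~\cite{BGS} with the same binary learner gives $\tilde O(d\log^3k)$. Moran, Shlimovich and Yan~\cite{MSY} showed that $MLD$ alone does not bound the private sample complexity when the label set is unrestricted.

\begin{thebibliography}{GGKM21}

\bibitem[ABMS20]{ABMS} N.~Alon, A.~Beimel, S.~Moran, and U.~Stemmer. Closure properties for private classification and online prediction. In \emph{COLT}, 2020.

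\bibitem[AL99]{AL} P.~Auer and P.~M. Long. Structural results about on-line learning models with and without queries. \emph{Machine Learning}, 36, 1999.

\bibitem[ALWZ21]{ALWZ} R.~Alweiss, S.~Lovett, K.~Wu, and J.~Zhang. Improved bounds for the sunflower lemma. \emph{Annals of Mathematics}, 194, 2021.

\bibitem[BCHL95]{BCHL} S.~Ben-David, N.~Cesa-Bianchi, D.~Haussler, and P.~M. Long. Characterizations of learnability for classes of $\{0,\dots,n\}$-valued functions. \emph{Journal of Computer and System Sciences}, 50, 1995.

\bibitem[BGS21]{BGS} M.~Bun, M.~Gaboardi, and S.~Sivakumar. Multiclass versus binary differentially private PAC learning. arXiv:2107.10870, 2021.

\bibitem[DB95]{DB} T.~G. Dietterich and G.~Bakiri. Solving multiclass learning problems via error-correcting output codes. \emph{Journal of Artificial Intelligence Research}, 2, 1995.

\bibitem[DSBS15]{DSBS} A.~Daniely, S.~Sabato, S.~Ben-David, and S.~Shalev-Shwartz. Multiclass learnability and the ERM principle. \emph{Journal of Machine Learning Research}, 16, 2015.

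\bibitem[EA07]{EA} D.~Eisenstat and D.~Angluin. The VC dimension of $k$-fold union. \emph{Information Processing Letters}, 101, 2007.

\bibitem[GGKM21]{GGKM} B.~Ghazi, N.~Golowich, R.~Kumar, and P.~Manurangsi. Near-tight closure bounds for Littlestone and threshold dimensions. In \emph{ALT}, 2021.

\bibitem[GS99]{GS} V.~Guruswami and A.~Sahai. Multiclass learning, boosting, and error-correcting codes. In \emph{COLT}, 1999.

\bibitem[GT24]{GT} J.~Geneson and L.~Tang. Bounds on the price of feedback for mistake-bounded online learning. arXiv:2401.05794, 2024.

\bibitem[HMR+23]{HMRST} S.~Hanneke, S.~Moran, V.~Raman, U.~Subedi, and A.~Tewari. Multiclass online learning and uniform convergence. In \emph{COLT}, 2023.

\bibitem[MSY26]{MSY} S.~Moran, A.~Shlimovich, and C.~Yan. Separating online and private learnability using random graphs. arXiv:2612.36889, 2026.

\bibitem[MV03]{MV} S.~Mendelson and R.~Vershynin. Entropy and the combinatorial dimension. \emph{Inventiones Mathematicae}, 152, 2003.

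\bibitem[MY26]{MY} S.~Moran and C.~Yan. Nearly linear private learning of Littlestone classes. arXiv:2610.23160, 2026.

\bibitem[Nis91]{Nis} N.~Nisan. CREW PRAMs and decision trees. \emph{SIAM Journal on Computing}, 20, 1991.

\bibitem[RST15]{RST} A.~Rakhlin, K.~Sridharan, and A.~Tewari. Sequential complexities and uniform martingale laws of large numbers. \emph{Probability Theory and Related Fields}, 161, 2015.

\end{thebibliography}

\end{document}
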